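\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{property}{\bf Property}[section]
\newtheorem{remark}{\bf Remark}[section]
\newenvironment{pf}{\noindent{\bf Proof: }}{\hfill\rule{2mm}{2mm}\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{^{\top}}
\newcommand{\vt}{\vartheta}
\allowdisplaybreaks

\begin{document}
\title{Disturbance Estimation of Legged Robots with Unknown Inertial Parameters: When Predefined Convergence Is Possible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li et al.\ showed that, given an exact model, a dynamic gain makes the disturbance estimation error of a legged robot decay at a predefined rate without known disturbance bounds. We extend this result to robots with known kinematics and unknown inertial parameters. For every impact-free motion and every Lipschitz disturbance, our error bound matches at each time a lower bound for all observers exposed to force errors that shrink as the gain grows. The gap is an absolute constant if past samples are stored, and is exponential in the number of parameters for a fixed-order version. This yields a necessary and sufficient condition for a rate to be attainable under such errors. Every predefined rate is attainable on bounded, piecewise smooth motions whose acceleration jumps satisfy a recurrent rank condition. Under a regularity condition on the robot, almost every pattern of sufficiently many torque steps has the required rank, in any gait that plants and lifts each foot. When such a pattern recurs, positions, motor torques and contact times suffice to recover the part of the disturbance that current or recent contacts cannot absorb.
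\end{abstract}

\section{Introduction}
A legged robot rarely has a sensor at the place where it is pushed. The push is therefore inferred by comparing the measured motion with a dynamic model. The comparison is only as good as the model, and the model changes whenever the robot picks up a load.

The standard tool is the generalized momentum observer \cite{deluca}, which has a bounded error for a constant gain. Li et al.\ \cite[Theorem 3.1]{li} use a growing gain $\alpha(t)$ and obtain an error of order $1/\alpha(t)$, with no knowledge of bounds on the disturbance or its derivative. When a derivative bound is known, exact differentiators \cite{levant} can be used instead, and their optimal accuracy has been determined \cite{sh1,sh2}. To return the external force, all of these need the exact inertia, Coriolis and gravity terms. Recent designs for legged robots estimate a lumped disturbance and prove ultimate bounds \cite{han,flores}.

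The inertial parameters enter the dynamics linearly \cite{atkeson}. They can be estimated without accelerations \cite{slotine}, and for legged robots from partial force measurements \cite{mistry,ayusawa}. A persistent disturbance biases such estimates, however. The exact results known to us remove its effect by giving it a structure, such as a differential equation \cite{fliess,lu}, or by assuming it uncorrelated with an instrument \cite{gl}. The disturbance in \cite{li} has neither property.

This study keeps that unstructured disturbance and lets the inertial parameters be unknown. A Lipschitz disturbance changes by $O(1/\alpha)$ in a time $1/\alpha$, whereas an acceleration jump keeps its size on every time scale. A growing gain can therefore separate the two. The separation idea has precedents. Fathy et al.\ \cite{fathy} estimate the mass of a vehicle from band-pass filtered data, and statisticians remove a smooth nuisance term by differencing \cite{yatchew} or at a discontinuity \cite{hahn}. To our knowledge, the following results are new.

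(1) For every impact-free motion, we determine up to absolute constants how accurately the disturbance can be estimated under the force errors of Definition \ref{def:scen}, and we give an observer that attains this accuracy (Theorem \ref{th:main}). No excitation or velocity bound is assumed. For a known model, the estimate of \cite{li} is recovered under weaker hypotheses.

(2) On bounded, piecewise smooth motions with sufficiently rich recurrent acceleration jumps, the disturbance and parameter errors decay at any predefined rate. This remains true without velocity measurements, and a projected version holds without contact force measurements (Theorem \ref{th:jump}). For periodic motions of this kind with measured forces, a condition on the jumps is necessary and sufficient even with exact data (Corollary \ref{cor:per}).

(3) For a robot with a regular configuration and a gait that plants and lifts each foot, almost every pattern of sufficiently many torque steps is rich enough, however small the steps are (Theorem \ref{th:generic}).

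Section \ref{sec:pre} formulates the problem. Section \ref{sec:main} contains the observer and the proofs. Section \ref{sec:cmp} compares the results with \cite{li} analytically, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbf e_j$ for the coordinate vectors, and $t_0$ for the initial time. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. Relations involving derivatives hold almost everywhere.

\subsection{Problem formulation}
Consider a rigid floating-base robot with $n$ joints, and put $m=6+n$. Its coordinates $q$ range over a connected open set $\mathcal Q\subset\R^m$. The first three give the world position of the base, the third being vertical, and the next three give its orientation. The dynamics are
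\begin{equation}\label{eq:dyn}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)=u+d+w .
\end{equation}
Here $M$ is positive definite and $d$ is the disturbance. The vector $u=S\T\tau+J_{st}\T F_r$, with $S=[0\;\,I_n]$, is the recorded generalized force of the motors and the stance feet, and $w$ is the error in this record. The model of \cite{li} is the case $w=0$. As there, impacts are excluded: $\dot q$ is locally absolutely continuous.

\begin{property}\label{pr:lin}
The left side of \eqref{eq:dyn} equals $\mathcal E[M]$, where
\begin{equation}\label{eq:E}
\mathcal E[W]=\tfrac{d}{dt}(W\dot q)-\tfrac12\nabla_q(\dot q\T W\dot q)+gW\mathbf e_3
\end{equation}
and $g$ is the gravitational acceleration. The matrix $M$ is real analytic in $q$ and linear in the inertial parameters of the links \cite{atkeson}.
\end{property}

The gravity term has this form because $\mathbf e_3\T M\dot q$ is the total vertical momentum, and $g$ times that momentum is the rate of change of the potential energy.

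We may therefore write $M=M^0+M_\theta$, where $M_\vt=\sum_{j=1}^p\vt_jM^j$ and $\theta\in\R^p$ is unknown. The nominal part $M^0$ may be zero. The functions $M^1,\dots,M^p$ form a basis of the span of the matrix functions that multiply the unknown link parameters, so they are determined by the kinematics. Define
\[
\phi(q,\dot q,\ddot q)=\mathcal E[M^0],\qquad Y(q,\dot q,\ddot q)\vt=\mathcal E[M_\vt].
\]
Along the motion put $\Phi(t)=Y$ and $\zeta(t)=u-\phi$. Then \eqref{eq:dyn} becomes
\begin{equation}\label{eq:reg}
\Phi\theta-\zeta=d+w .
\end{equation}
Unless stated otherwise, $q$, $\dot q$ and $u$ are available.

\begin{definition}[Admissible gains]
A differentiable function $\alpha:[t_0,\infty)\to(0,\infty)$ is admissible if $0\le\dot\alpha\le\alpha^2/2$. We write $\ell=1/\alpha$, so that $-1/2\le\dot\ell\le0$.
\end{definition}

\begin{remark}\label{rem:gain}
Every gain $\alpha(\mu(t))$ allowed in \cite[Theorem 3.1]{li} is admissible, by \cite[(23)]{li}. Moreover, every positive continuous function $\gamma$ lies below a smooth admissible gain. To see this, choose decreasing positive values $\ell(t_0+k)\le1/4$ below the minimum of $1/\gamma$ on $[t_0,t_0+k+1]$, and join them by smooth monotone steps of slope at most $1/2$ in modulus.
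\end{remark}

An admissible gain is fixed from now on.

\begin{definition}[Scenarios]\label{def:scen}
A scenario is a tuple $(\theta,d,v,\eta)$ that satisfies \eqref{eq:reg} with $w=v+\dot\eta$, where $d$ and $\eta$ are locally absolutely continuous. Its size $\lambda(t)$ is the least $\lambda$ such that, on $[t_0,t]$,
\begin{equation}\label{eq:size}
\begin{gathered}
\|\theta\|\le\lambda,\quad \|d(t_0)\|\le\lambda\ell(t_0),\quad\|\dot d\|\le\lambda,\\
\|v\|\le\lambda\ell,\qquad\|\eta\|\le\lambda\ell^2 .
\end{gathered}
\end{equation}
\end{definition}

Thus $v$ is a force error of small amplitude and $\dot\eta$ is one of small impulse. They are scaled so that, for a known model, they do not spoil the rate $1/\alpha$.

\begin{ass}\label{as:d}
The actual scenario has $\bar\lambda=\sup_t\lambda(t)<\infty$. The number $\bar\lambda$ is unknown.
\end{ass}

For $w=0$, this only says that $d$ is Lipschitz.

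\textbf{Objective}: An observer is any rule that computes $\hat d(t)$ from the records of $q$ and $u$ on $[t_0,t]$. Put $\tilde d=\hat d-d$. Given these records and a positive function $\gamma$, the observer \emph{attains the rate} $\gamma$ if, for some $\chi\in\mathcal K_\infty$,
\begin{equation}\label{eq:obj}
\|\tilde d(t)\|\le\chi(\lambda(t))/\gamma(t)
\end{equation}
for all $t\ge t_0$ and all scenarios. We seek an observer that attains every attainable rate.

\section{Observer Design and Convergence Analysis}\label{sec:main}
We construct the observer and prove its optimality for an arbitrary motion. We then identify motions on which its error decays at a predefined rate.

\subsection{Disturbance Observer Design}
Let $\F f$ denote the solution of $\dot x=\alpha(f-x)$ with $x(t_0)=0$. If $f=\dot a+b$, then $\F f=\xi+\alpha a$, where
\begin{equation}\label{eq:real}
\dot\xi=-\dot\alpha a+\alpha(b-\xi-\alpha a),\quad \xi(t_0)=-\alpha(t_0)a(t_0).
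\end{equation}
This is the change of variables used in \cite{li}. By \eqref{eq:E}, it gives $\F\Phi$ and $\F\zeta$ without accelerations. The observer is
\begin{gather}
\Phi_1=\F\Phi,\qquad\zeta_1=\F\zeta,\label{eq:o1}\\
\Psi=\alpha(\Phi_1-\F\Phi_1),\qquad z=\alpha(\zeta_1-\F\zeta_1),\label{eq:o2}\\
\hat d=\Phi_1\hat\theta-\zeta_1,\label{eq:o3}
\end{gather}
where $\hat\theta$ is fitted to $\Psi\hat\theta\approx z$. The fit uses samples at times $s_0<s_1<\cdots$. Here $s_0=t_0$, and $s_{k+1}$ is the first time $s>s_k$ with $\|\Psi(s)-\Psi(s_k)\|\ge1$. These times are well defined and do not accumulate whenever $\Psi$ is right-continuous with left limits. Either of the following fits may be used.

\emph{Fit A.} Let $\hat\theta(t)$ minimize the convex function
\[
\vt\mapsto\max\Big\{\|\vt\|,\ \max_{s_k\le t}\|\Psi(s_k)\vt-z(s_k)\|\Big\}.
\]

\emph{Fit B.} Keep $p$ pairs $(U_j,y_j)\in\R^p\times\R$, initially $(\mathbf e_j,0)$. At each $s_k$, pass each row $(a\T,b)$ of $[\Psi(s_k)\;\,z(s_k)]$ through the levels $j=1,\dots,p$. At level $j$:
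\begin{enumerate}
\item if $|a_j|>2|U_{jj}|$, exchange $(a,b)$ with $(U_j,y_j)$;
\item pass $(a,b)-(a_j/U_{jj})(U_j,y_j)$ to the next level.
\end{enumerate}
The equations $U_j\T\hat\theta=y_j$ stay triangular and nonsingular, and they define $\hat\theta$.

Fit A is the classical minimax fit of set-membership estimation \cite{milanese}. Fit B is Gaussian elimination with a doubling rule, in the spirit of Chan's constant-space streaming algorithms \cite{chan}. With Fit B, the observer stores $O((m+p)(p+1))$ numbers. Put
\[
K=4\ \text{ (Fit A)},\qquad K=2(\sqrt m+\sqrt p)15^{p-1}\ \text{ (Fit B)}.
\]
If $p=0$, there is no fit and we put $K=1$.

\subsection{Stability and Convergence Analysis}
\begin{lemma}\label{le:filter}
Let $\dot x=-\alpha x+f$ with $\|f\|\le b$ on $[t',t]$, and let $\rho=\exp(-\frac12\int_{t'}^t\alpha)$. Then
\[
\alpha(t)\|x(t)\|\le\rho\,\alpha(t')\|x(t')\|+2b(1-\rho).
\]
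In particular, $\|f\|\le b\ell$ on $[t_0,t]$ implies $\|\F f\|\le2b\ell$ there.
\end{lemma}
\begin{pf}
The function $y=\alpha x$ satisfies $\dot y=-(\alpha-\dot\alpha/\alpha)y+\alpha f$, and $\alpha-\dot\alpha/\alpha\ge\alpha/2$. Variation of constants gives the bound. For the last claim, use the forcing term $\alpha f$.
\end{pf}

\begin{lemma}\label{le:res}
In every scenario, on $[t_0,t]$,
\[
\|\Phi_1\theta-\zeta_1-d\|\le8\lambda(t)\ell,\qquad\|\Psi\theta-z\|\le26\lambda(t).
\]
\end{lemma}
\begin{pf}
Write $\lambda=\lambda(t)$ and $r=\Phi_1\theta-\zeta_1-d=\F(d+w)-d$. Then $x=r-\alpha\eta$ satisfies
\[
\dot x=-\alpha x-(\alpha^2+\dot\alpha)\eta+\alpha v-\dot d .
\]
The forcing term has norm at most $7\lambda/2$, and $\alpha(t_0)\|x(t_0)\|\le2\lambda$. Lemma \ref{le:filter} gives $\|x\|\le7\lambda\ell$, so $\|r\|\le8\lambda\ell$ and $\|\F r\|\le16\lambda\ell$. Applied to $\F d-d$, it gives $\|\F d-d\|\le2\lambda\ell$. The second bound now follows from
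\[
\Psi\theta-z=\alpha\big[(d-\F d)+r-\F r\big].
\]
\end{pf}

The information collected by time $t$ is measured by the norm
\begin{equation}\label{eq:norm}
\|\vt\|_t=\max\Big\{\|\vt\|,\ \sup_{t_0\le s\le t}\|\Psi(s)\vt\|\Big\}.
\end{equation}

\begin{lemma}\label{le:fit}
Let $\Psi$ be right-continuous with left limits. If $\|\theta\|\le\beta$ and $\|\Psi\theta-z\|\le\beta$ on $[t_0,t]$, then $\tilde\theta=\hat\theta(t)-\theta$ satisfies $\|\tilde\theta\|_t\le K\beta$.
\end{lemma}
\begin{pf}
By the choice of the sampling times,
\begin{equation}\label{eq:samp}
\|\tilde\theta\|_t\le\|\tilde\theta\|+\max_{s_k\le t}\|\Psi(s_k)\tilde\theta\|.
\end{equation}
In Fit A the minimum is at most $\beta$, so both terms on the right are at most $2\beta$.

In Fit B, say that a pair \emph{belongs to level $j$} if it arrived there by time $t$ or is the initial pair $(\mathbf e_j,0)$. All multipliers have modulus at most $2$. By induction on $j$, every pair belonging to level $j$ has $|a\T\theta-b|\le3^{j-1}\beta$. Hence the currently stored vectors satisfy $|U_j\T\tilde\theta|\le\beta':=3^{p-1}\beta$.

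We claim that $|a\T\tilde\theta|\le B_j:=2\cdot5^{p-j}\beta'$ for every vector $a$ belonging to level $j$. A formerly stored vector equals $c$ times its successor plus a vector that was passed on, with $|c|<1/2$. A vector that was never stored equals $c$ times a currently or formerly stored vector plus one that was passed on, with $|c|\le2$.

At level $p$ the vectors passed on are zero, which proves the claim for $j=p$. Suppose that it holds for $j+1$. Going backwards through the successive stored vectors of level $j$, we find that each has $|a\T\tilde\theta|\le2B_{j+1}$. Every other vector of this level then has $|a\T\tilde\theta|\le5B_{j+1}=B_j$, as claimed.

The claim bounds every entry of $\tilde\theta$ and of $\Psi(s_k)\tilde\theta$ by $2\cdot15^{p-1}\beta$. It remains to use \eqref{eq:samp}.
\end{pf}

The attainable accuracy is governed by
\begin{equation}\label{eq:h}
h(t)=\ell(t)+\max_{\|\vt\|_t\le1}\|\Phi_1(t)\vt\|,
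\end{equation}
which is computed from the gain and the past motion alone.

\begin{theorem}\label{th:main}
Consider the robot \eqref{eq:dyn} with an admissible gain, along any impact-free motion, under Assumption \ref{as:d}.
\begin{enumerate}
\item[(i)] In every scenario, the observer \eqref{eq:o1}--\eqref{eq:o3} satisfies
\[
\|\tilde d(t)\|\le26K\lambda(t)h(t),\qquad t\ge t_0 .
\]
\item[(ii)] For every observer, $t\ge t_0$ and $\delta>0$, there is a scenario with the same records and size at most $\bar\lambda+\delta$ at time $t$ in which
\[
\|\tilde d(t)\|\ge\delta h(t)/5 .
\]
\item[(iii)] Some observer attains the rate $\gamma$ if and only if $\sup_t\gamma(t)h(t)<\infty$. In that case \eqref{eq:o1}--\eqref{eq:o3} attains it, with either fit.
\end{enumerate}
\end{theorem}
\begin{pf}
We have $\tilde d=\Phi_1\tilde\theta+(\Phi_1\theta-\zeta_1-d)$. Lemmas \ref{le:res} and \ref{le:fit} give $\|\tilde\theta\|_t\le26K\lambda(t)$ and bound the bracket by $8\lambda(t)\ell(t)$. This proves (i).

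For (ii), we show that a parameter change that is small in \eqref{eq:norm} can be hidden completely. Let $\vt$ attain the maximum in \eqref{eq:h}, and put
\[
f=\Phi\vt,\quad f_1=\F f,\quad f_2=\F f_1,\quad\psi=\Psi\vt .
\]
Then $\dot f_2=\psi$, and $\|\psi\|\le1$ on $[t_0,t]$. Substituting $f_1=f_2+\ell\psi$ into $f=f_1+\ell\dot f_1$ yields
\begin{equation}\label{eq:split}
\Phi\vt=f_2+(2-\dot\ell)\ell\psi+\tfrac d{dt}(\ell^2\psi).
\end{equation}
Choose a constant unit vector $b$ with $b\T f_1(t)=\|f_1(t)\|$, and set
\[
d^*=f_2+2\ell b,\quad v^*=(2-\dot\ell)\ell\psi-2\ell b,\quad\eta^*=\ell^2\psi .
\]
By \eqref{eq:split}, $\Phi\vt=d^*+v^*+\dot\eta^*$. On $[t_0,t]$ we have $\|\dot d^*\|\le2$, $\|v^*\|\le9\ell/2$ and $\|\eta^*\|\le\ell^2$. Also $\|\vt\|\le1$ and $\|d^*(t_0)\|=2\ell(t_0)$. Hence the two tuples
\[
(\theta,d,v,\eta)\pm\tfrac\delta5(\vt,d^*,v^*,\eta^*)
\]
are scenarios with the same records, and their size at time $t$ is at most $\bar\lambda+\delta$. Moreover,
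\[
b\T d^*(t)=\|f_1(t)\|-\ell(t)b\T\psi(t)+2\ell(t)\ge h(t).
\]
Their disturbances at time $t$ are thus at least $2\delta h(t)/5$ apart. Any observer returns the same value for both, which proves (ii).

If \eqref{eq:obj} holds, then (ii) gives $\gamma(t)h(t)\le5\chi(\bar\lambda+\delta)/\delta$ for all $t$. The converse follows from (i).
\end{pf}

\begin{remark}
The lower bound is a two-point argument, as is usual in optimal estimation \cite{milanese}. Its content lies in \eqref{eq:split}, which shows that the filter \eqref{eq:o2} discards no usable information. Since $\delta$ may be arbitrarily small, (iii) remains true if $\theta$ is restricted to an open set, such as a set of physically consistent parameters.
\end{remark}

\subsection{Predefined Convergence from Acceleration Jumps}
\begin{ass}\label{as:step}
The gain tends to infinity. Up to base translation, $q$ stays in a compact subset of $\mathcal Q$, and $\dot q$, $\ddot q$ are bounded. There are times $t_0<t_1<\cdots$ with $t_{i+1}-t_i\ge T_*>0$ such that, on each $[t_i,t_{i+1})$, the set of stance feet is constant and $\ddot q$ is Lipschitz with a constant independent of $i$.
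\end{ass}

For $i\ge1$, let $a_i$ be the jump of $\ddot q$ at $t_i$. The regressor $\Phi$ is bounded and piecewise Lipschitz, and its jump $A_i$ at $t_i$ is given by
\begin{equation}\label{eq:A}
A_i\vt=M_\vt(q(t_i))a_i .
\end{equation}

We also treat a \emph{reduced observer}, which uses no velocities and allows any or all feet to lack force sensors. Let $J_j$ and $F_j$ be the Jacobian and contact force of foot $j$, and let $J$ stack all the $J_j$. Write $u=u_s+f_c$, where $f_c=\sum J_j\T F_j$ is the sum over the feet without sensors.

Fix any $\epsilon\in(0,T_*]$. Call a foot \emph{masked} at time $t$ if it has no sensor and is in stance at some instant of $(t-\epsilon,t]$. Let $P(t)$ be the orthogonal projector onto the common kernel of the matrices $J_j(q(t))$ of the masked feet. Removing contact forces by projection is standard \cite{aghili}. If all forces are measured, then $P=I$.

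With $\omega=\alpha+\dot\alpha/\alpha$ and any $\xi_\nu(t_0)$, define
\begin{equation}\label{eq:diff}
\begin{gathered}
\hat\nu=\xi_\nu+\omega q,\qquad\dot\xi_\nu=-\dot\omega q-\omega\hat\nu,\\
\hat a=\F\big(\tfrac d{dt}(\alpha q)-\dot\alpha q-\alpha\hat\nu\big),
\end{gathered}
\end{equation}
where $\hat a$ is realized by \eqref{eq:real}. The reduced observer replaces \eqref{eq:o1}--\eqref{eq:o2} by
\begin{equation}\label{eq:red}
\begin{gathered}
\Phi_1=Y(q,\hat\nu,\hat a),\qquad\zeta_1=\F^2u_s-\phi(q,\hat\nu,\hat a),\\
\Psi=\alpha P(\Phi_1-\F\Phi_1),\qquad z=\alpha P(\zeta_1-\F\zeta_1),
\end{gathered}
\end{equation}
and keeps the fit and \eqref{eq:o3}.

\begin{definition}
The jumps are \emph{exciting with window $T$} if there is $\kappa>0$ such that, for all $t\ge t_0+T$ and $\vt\in\R^p$,
\begin{equation}\label{eq:exc}
\max_{i\ge1:\ t-T\le t_i\le t-T_*}\|P(t_i)A_i\vt\|\ge\kappa\|\vt\| .
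\end{equation}
\end{definition}

In the rest of this subsection, constants in $O(\cdot)$ do not depend on $t$ or $i$.

\begin{lemma}\label{le:calc}
Let $f$ be bounded and measurable, and let $1\le k\le3$.
\begin{enumerate}
\item[(a)] If $B(t)$ is a Lipschitz matrix function, then $\F^k(Bf)=B\F^kf+O(\ell)$.
\item[(b)] Fix $\epsilon,L>0$. At all times $t$ such that $f$ is $L$-Lipschitz on $(t-\epsilon,t]\cap[t_0,\infty)$, we have $\F^kf(t)=f(t)+O(\ell(t))$.
\end{enumerate}
\end{lemma}
\begin{pf}
Note that $\|\F f\|\le\sup\|f\|$. The function $x=\F(Bf)-B\F f$ satisfies $\dot x=-\alpha x-\dot B\F f$. Thus (a) follows from Lemma \ref{le:filter} and induction on $k$.

For (b), the functions $r_j=\F^jf-f$ are bounded, which settles the case $t\le t_0+\epsilon$. Otherwise, on $(t-\epsilon,t]$,
\[
\dot r_j=-\alpha r_j+\alpha r_{j-1}-\dot f,\qquad r_0=0 .
\]
On an interval of length $\epsilon/3$ starting at $t'$, the coefficient in Lemma \ref{le:filter} satisfies $\rho\alpha(t')\le\alpha(t')e^{-\alpha(t')\epsilon/6}\le6/\epsilon$. So $\alpha r_1=O(1)$ on $[t-2\epsilon/3,t]$. It follows in turn that $\alpha r_2=O(1)$ on $[t-\epsilon/3,t]$ and that $\alpha r_3=O(1)$ at $t$.
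\end{pf}

\begin{theorem}\label{th:jump}
Let Assumptions \ref{as:d} and \ref{as:step} hold, and let the jumps be exciting with window $T$.
\begin{enumerate}
\item[(i)] If $\dot q$ and all contact forces are measured, the observer \eqref{eq:o1}--\eqref{eq:o3} satisfies
\[
\|\tilde\theta(t)\|+\|\tilde d(t)\|\le\frac{c\,\bar\lambda}{\alpha(t-T)},\qquad t\ge t_0+T,
\]
where $c$ depends on neither $t$ nor the scenario.
\item[(ii)] Suppose that $\alpha\in C^2$, that the unmeasured contact forces are bounded, and that $J$ has full row rank on the compact set of Assumption \ref{as:step}. Then, for some constant $c'$, the reduced observer satisfies
\[
\|\tilde\theta(t)\|+\|P(t)\tilde d(t)\|\le\frac{c'}{\alpha(t-T)},\quad t\ge t_0+T .
\]
\end{enumerate}
\end{theorem}
\begin{pf}
Define $t_i^*$ by $\int_{t_i}^{t_i^*}\alpha=1$. Then $t_i^*-t_i\le\ell(t_i)$ and $\alpha(t_i)\le\alpha(t_i^*)\le\sqrt e\,\alpha(t_i)$. For large $i$ we have $t_i^*<t_i+\epsilon\le t_{i+1}$.

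Let $H_i$ be the unit step at $t_i$. For $t\ge t_i$ and $s=\int_{t_i}^t\alpha$, direct integration gives $(\F^k-\F^{k+1})H_i=e^{-s}s^k/k!$. The function $\Phi-A_iH_i$ is bounded, and is Lipschitz on $[t_{i-1},t_{i+1})$, both uniformly in $i$. By Lemma \ref{le:calc}(b), for $k=1,2$ and large $i$,
\begin{equation}\label{eq:peak}
\big[\alpha(\F^k\Phi-\F^{k+1}\Phi)\big](t_i^*)=\frac{\alpha(t_i^*)}{k!\,e}A_i+O(1).
\end{equation}

(i) For $k=1$, the left side of \eqref{eq:peak} is $\Psi(t_i^*)$. Taking $i$ from \eqref{eq:exc}, we obtain for large $t$
\[
\kappa e^{-1}\alpha(t-T)\|\vt\|\le\|\vt\|_t+O(1)\|\vt\| .
\]
Since $\|\vt\|\le\|\vt\|_t$ at all times, there is $c_1$ such that
\begin{equation}\label{eq:growth}
\|\vt\|\le c_1\ell(t-T)\|\vt\|_t\qquad\text{for all }t\ge t_0+T .
\end{equation}
As $\Phi_1$ is bounded, $h(t)=O(\ell(t-T))$. Theorem \ref{th:main}(i) and the bound $\|\tilde\theta\|_t\le26K\bar\lambda$ finish the proof of (i).

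(ii) By \eqref{eq:diff}, $\dot{\hat\nu}=\omega(\dot q-\hat\nu)$. Hence $x=\alpha(\dot q-\hat\nu)$ satisfies $\dot x=\alpha(\ddot q-x)$, and $\hat a=\F x$. Lemma \ref{le:filter} gives $x=\F\ddot q+O(\ell)$, so
\[
\hat\nu=\dot q+O(\ell),\qquad\hat a=\F^2\ddot q+O(\ell).
\]
The functions $Y$ and $\phi$ are smooth and affine in $\ddot q$, with coefficients that are bounded and Lipschitz along the motion. By Lemma \ref{le:calc}, $\Phi_1=\F^2\Phi+O(\ell)$ and $\zeta_1=\F^2(\zeta-f_c)+O(\ell)$. The proof of Lemma \ref{le:res} shows that $\F(d+w)$ and $\F d$ both equal $d+O(\ell)$. Therefore
\begin{align*}
\Phi_1\theta-\zeta_1&=d+\F^2f_c+O(\ell),\\
\F(\Phi_1\theta-\zeta_1)&=d+\F^3f_c+O(\ell).
\end{align*}
By Lemma \ref{le:calc}(a), $P\F^kf_c=\sum PJ_j\T\F^kF_j+O(\ell)$. For a masked foot, $PJ_j\T=0$. For any other foot in the sum, $F_j=0$ on $(t-\epsilon,t]$, so $\F^kF_j(t)=O(\ell(t))$ by Lemma \ref{le:calc}(b). Consequently
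\[
\Psi\theta-z=O(1),\qquad P\tilde d=P\Phi_1\tilde\theta+O(\ell).
\]

The set of masked feet changes only at the times $t_i$ and $t_i+\epsilon$, and it is constant on $[t_i,t_i+\epsilon)$. Since $J$ has full row rank, $P$ is right-continuous with left limits, and $P(t_i^*)=P(t_i)+O(\ell(t_i))$. Lemma \ref{le:fit} thus gives $\|\tilde\theta\|_t=O(1)$, while \eqref{eq:peak} with $k=2$ gives
\[
\Psi(t_i^*)=\frac{\alpha(t_i^*)}{2e}P(t_i)A_i+O(1).
\]
Now \eqref{eq:growth} follows as in (i), and the result follows because $\Phi_1$ is bounded.
\end{pf}

\begin{remark}
For polynomial and exponential gains, $\alpha(t-T)$ is comparable with $\alpha(t)$, so the rate is the one that \cite{li} obtains with an exact model. Any continuous rate $\gamma$ is reached by taking $\alpha(t)\ge\gamma(t+T)$, which Remark \ref{rem:gain} permits. Some projection is unavoidable in (ii), because a push on a stance foot without a sensor cannot be told from its contact force.
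\end{remark}

\begin{corollary}\label{cor:per}
Let Assumptions \ref{as:d} and \ref{as:step} hold. Suppose that the motion is periodic up to base translation, that $\dot q$ and all forces are measured, and that $w=0$. If
\begin{equation}\label{eq:per}
A_i\vt=0\ \text{ for all } i\quad\Longrightarrow\quad\Phi\vt\equiv0,
\end{equation}
then \eqref{eq:o1}--\eqref{eq:o3} gives $\tilde d(t)=O(1/\alpha(t-T))$ for some $T$ independent of the gain. If \eqref{eq:per} fails, no observer achieves $\tilde d\to0$ for all Lipschitz disturbances and all parameters near $\theta$.
\end{corollary}
\begin{pf}
Let $\mathcal N=\{\vt:\Phi\vt\equiv0\}$. Projecting $\vt$ onto $\mathcal N^\perp$ leaves $\Phi_1\vt$ unchanged and does not increase $\|\vt\|_t$. So the maximum in \eqref{eq:h} may be taken over $\mathcal N^\perp$. On that space, \eqref{eq:per} and periodicity give \eqref{eq:exc}, and hence \eqref{eq:growth}. Theorem \ref{th:main}(i) then gives the first claim.

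If \eqref{eq:per} fails for $\vt$, then $\Phi\vt$ is Lipschitz, periodic and nonzero. For every $\delta\ne0$, the pairs $(\theta,d)$ and $(\theta+\delta\vt,d+\delta\Phi\vt)$ produce the same records, and the difference of their disturbances does not tend to zero.
\end{pf}

\subsection{Torque Steps That Excite the Robot}
It remains to show that \eqref{eq:exc} is compatible with underactuation and with the contact constraints. In this subsection $w=0$, stance feet are at rest, and the legs are disjoint branches of the kinematic tree.

A \emph{gait} is a family $\mathcal G$ of sets of stance feet such that each foot belongs to some member of $\mathcal G$ and is absent from another. Crawling, trotting, pacing and bounding are examples. Let $M_b$ denote the first six rows of $M$, and let $V_j$ be the space of velocities in which only the joints of leg $j$ move.

\begin{definition}
A configuration is \emph{regular} if
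\begin{enumerate}
\item[(R1)] each $J_j$ maps $V_j$ onto the space of foot velocities;
\item[(R2)] the rows of $J$ and $M_b$ are linearly independent;
\item[(R3)] the first six columns of $J$ are linearly independent.
\end{enumerate}
\end{definition}

For point feet, (R1) says that the legs are nonsingular, and (R3) that the feet are not collinear. Given (R1), condition (R2) holds for massless legs. It therefore holds for light legs and, being a polynomial condition, for almost all link parameters. By analyticity, if one configuration is regular, then the nonregular ones form a closed null set.

For $\Sigma\in\mathcal G$, let $J_\Sigma$ stack the Jacobians of the feet in $\Sigma$, and let $P_\Sigma$ be the orthogonal projector onto $N_\Sigma=\ker J_\Sigma$. A torque step $\Delta\tau$ at a regular $q$ during the stance $\Sigma$ causes the acceleration jump $a$ determined by
\begin{equation}\label{eq:kkt}
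Ma=S\T\Delta\tau+J_\Sigma\T\Delta F,\qquad J_\Sigma a=0 .
\end{equation}
This jump depends on neither $\dot q$ nor $d$.

A \emph{pattern} consists of $p$ pairs $(q,\Delta\tau)$ for each $\Sigma\in\mathcal G$. It is \emph{good} if its configurations are regular and only $\vt=0$ satisfies $P_\Sigma(q)M_\vt(q)a=0$ for all of its steps.

\begin{theorem}\label{th:generic}
Suppose that the robot has a regular configuration, and let $\mathcal G$ be any gait. Then the good patterns form an open set of full measure in $(\mathcal Q\times\R^n)^{p|\mathcal G|}$. This set is invariant under multiplying the torque steps by nonzero numbers. If, under Assumption \ref{as:step}, every window $[t-T,t-T_*]$ contains a pattern from a fixed compact set of good patterns, then \eqref{eq:exc} holds, whichever feet carry sensors.
\end{theorem}
\begin{pf}
\emph{Step 1.} Fix a regular $q$ and put $W=M_\vt(q)$. Suppose that $P_\Sigma Wa=0$ for all $\Sigma\in\mathcal G$ and all $\Delta\tau$. We show that $W=0$.

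Let $R_\Sigma=\{k\in\R^6:(k,0)\in N_\Sigma\}$. The orthogonal complement of $\operatorname{range}S\T+\operatorname{range}J_\Sigma\T$ is $R_\Sigma\times\{0\}$. Hence the jumps allowed by \eqref{eq:kkt} form the space
\[
D_\Sigma=\{a\in N_\Sigma:M_ba\perp R_\Sigma\}.
\]
Let $\Pi_\Sigma$ be the orthogonal projector onto $R_\Sigma$. By (R2), $M_b$ maps $N=\ker J\subset N_\Sigma$ onto $\R^6$. Thus $\Pi_\Sigma M_b$ maps $N_\Sigma$ onto $R_\Sigma$ with kernel $D_\Sigma$.

By hypothesis, the symmetric form $x\T Wy$ on $N_\Sigma$ vanishes when $y\in D_\Sigma$, so it factors through this map. That is, there is a symmetric matrix $\Lambda_\Sigma$ with range in $R_\Sigma$ such that
\[
x\T Wy=(M_bx)\T\Lambda_\Sigma(M_by),\qquad x,y\in N_\Sigma .
\]
Restricting to $x,y\in N$ shows that all the $\Lambda_\Sigma$ coincide. Their common range lies in $\bigcap_\Sigma R_\Sigma$. This space is zero by (R3), since every foot belongs to some $\Sigma$. Hence the form vanishes on $N_\Sigma\times N_\Sigma$ for every $\Sigma\in\mathcal G$.

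Each foot $j$ is absent from some $\Sigma$, and then $N+V_j\subset N_\Sigma$. So the form vanishes on $(N+V_j)\times(N+V_j)$. It also vanishes on $V_i\times V_j$ for $i\ne j$, because $W$ is a sum of link terms and no link is moved by the joints of two legs. By (R1), $\R^m=N+\sum_jV_j$. Therefore $W=0$.

\emph{Step 2.} Choose steps one at a time. Suppose that some $\vt\ne0$ is annihilated by all the steps chosen so far. The functions $M^1,\dots,M^p$ are linearly independent, so $M_\vt$ is nonzero at some regular configuration. By Step 1, a further step lowers the dimension of the common kernel. At most $p$ steps make this kernel trivial, and they can be completed to a good pattern.

\emph{Step 3.} Stack the matrices of the maps $\vt\mapsto P_\Sigma M_\vt a$ of a pattern. By Cramer's rule, the Gram determinant of the stack is a quotient of analytic functions on the connected set of patterns, with a denominator that is nonzero when all configurations are regular. By Step 2 the numerator is not identically zero, so its zero set is closed and null. This proves the first assertion. The second holds because $a$ is linear in $\Delta\tau$.

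Finally, at a step inside the stance $\Sigma$, all masked feet belong to $\Sigma$. Hence $\|P(t_i)A_i\vt\|\ge\|P_\Sigma M_\vt a\|$ by \eqref{eq:A}. Compactness of the set of patterns and of the unit sphere gives \eqref{eq:exc}.
\end{pf}

\begin{remark}
The configurations in a pattern vary independently, so its steps may be spread over several strides with different footholds. The theorem does not assert that each particular periodic motion is exciting. By openness, a motion that repeats a good pattern with small deviations is exciting.
\end{remark}

\section{Analytical Comparison}\label{sec:cmp}
\subsection{Known Model}
For $p=0$ we have $h=\ell$, and \eqref{eq:o3} is the momentum observer \cite{deluca} with the dynamic gain of \cite{li}. Let $w=0$ and $\dot\alpha\le\sigma\alpha^2/2$ with $0<\sigma<1$, as in \cite{li}. Then $\dot{\tilde d}=-\alpha\tilde d-\dot d$, and the proof of Lemma \ref{le:filter} gives
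\[
\|\tilde d(t)\|\le\frac1{\alpha(t)}\max\Big\{\alpha(t_0)\|\tilde d(t_0)\|,\ \frac{\sup\|\dot d\|}{1-\sigma/2}\Big\}.
\]
A nonzero initial estimate is handled by adding it to $u$ and to $\hat d$. The bound proved in \cite{li} has $(1-\sigma)^{-1/2}$ in place of the smaller number $(1-\sigma/2)^{-1}$. It also contains the ratio of the upper and lower bounds on $M$, and a term proportional to $\sup\|\dot q\|\sup\|d\|$. Neither is needed here.

\subsection{Unknown Payload}
Consider the vertical motion of a trunk of nominal mass $m_0$ that carries a payload $\theta$:
\[
(m_0+\theta)(\ddot q+g)=u+d,\qquad\Phi=\ddot q+g .
\]
If $\ddot q$ is sinusoidal, then $\Phi$ is persistently exciting in the classical sense. Nevertheless, by Corollary \ref{cor:per}, no observer recovers $d$ for all payloads.

Now let $\ddot q$ alternate periodically between $\pm a/2$, where $0<a<g$. The observer of \cite{li}, run with the mass $m_0$, returns $d-\Phi_1\theta+O(\ell)$. For $\theta\ne0$ it does not converge to $d$. Nor does it converge to the lumped signal $d-\Phi\theta$, since its output is continuous while that signal jumps by $a|\theta|$ at every step. For the present observer, $A_i=\pm a$, and Theorem \ref{th:jump} recovers both $\theta$ and $d$ at the predefined rate.

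Exact convergence here relies on ideal steps. Replace each step by a ramp of short duration $t_r$. Changing $\theta$ by $\pm\delta t_r/a$ and $d$ by $\pm\Phi\delta t_r/a$ then preserves the records and changes $\dot d$ by at most $\delta$. Every observer errs by at least $\delta gt_r/(2a)$ in one of the two cases. Theorem \ref{th:main} still applies to this motion, so the present observer remains optimal up to its constant factor.

\section{Conclusion}\label{sec:con}
With unknown inertial parameters, the attainable accuracy of disturbance estimation is described by the function $h$, and the proposed observer attains it up to a constant factor without knowing any bound. On bounded, piecewise smooth motions, exciting acceleration jumps make $h$ decay at a predefined rate, and generic torque steps supply such jumps for regular robots. The results are theoretical and have not been tested on hardware. Impacts, noisy position measurements and the size of the constant for Fit B are left for further work.

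\begin{thebibliography}{99}
\bibitem{deluca} A. De Luca and R. Mattone. Actuator failure detection and isolation using generalized momenta. In \emph{IEEE Int. Conf. Robotics and Automation}, 2003.
\bibitem{li} B. Li, P. Cai, G. Zuo, L. Zhu, and H. Ding. Disturbance estimation of legged robots: Predefined convergence via dynamic gains. arXiv:2503.00769, 2025.
\bibitem{levant} A. Levant. Robust exact differentiation via sliding mode technique. \emph{Automatica}, 34(3), 1998.
\bibitem{sh1} R. Seeber and H. Haimovich. Optimal robust exact differentiation via linear adaptive techniques. \emph{Automatica}, 148, 2023.
\bibitem{sh2} R. Seeber and H. Haimovich. Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564, 2026.
\bibitem{han} S. Han, Y. Wang, J. Jia, Z. Chen, J. Jia, K. Guo, and X. Yu. PACE: Policy augmentation and compensation with explicit disturbance estimation for robust locomotion. arXiv:2611.27061, 2026.
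\bibitem{flores} G. Flores. Delay-robust tracking control of quadruped robots via adaptive error bounds. arXiv:2612.04944, 2026.
\bibitem{atkeson} C. G. Atkeson, C. H. An, and J. M. Hollerbach. Estimation of inertial parameters of manipulator loads and links. \emph{Int. J. Robotics Research}, 5(3), 1986.
\bibitem{slotine} J.-J. E. Slotine and W. Li. Composite adaptive control of robot manipulators. \emph{Automatica}, 25(4), 1989.
\bibitem{mistry} M. Mistry, S. Schaal, and K. Yamane. Inertial parameter estimation of floating base humanoid systems using partial force sensing. In \emph{IEEE-RAS Int. Conf. Humanoid Robots}, 2009.
\bibitem{ayusawa} K. Ayusawa, G. Venture, and Y. Nakamura. Identifiability and identification of inertial parameters using the underactuated base-link dynamics for legged multibody systems. \emph{Int. J. Robotics Research}, 33(3), 2014.
\bibitem{fliess} M. Fliess and H. Sira-Ram\'irez. An algebraic framework for linear identification. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 9, 2003.
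\bibitem{lu} M. Lu, L. Liu, and G. Feng. Adaptive tracking control of uncertain Euler--Lagrange systems subject to external disturbances. \emph{Automatica}, 104:207--219, 2019.
\bibitem{gl} A. Glushchenko and K. Lastochkin. Instrumental variables based DREM for online asymptotic identification of perturbed linear systems. \emph{IEEE Trans. Automatic Control}, 2025.
\bibitem{fathy} H. K. Fathy, D. Kang, and J. L. Stein. Online vehicle mass estimation using recursive least squares and supervisory data extraction. In \emph{American Control Conference}, 2008.
\bibitem{yatchew} A. Yatchew. An elementary estimator of the partial linear model. \emph{Economics Letters}, 57(2), 1997.
\bibitem{hahn} J. Hahn, P. Todd, and W. van der Klaauw. Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica}, 69(1), 2001.
\bibitem{milanese} M. Milanese and A. Vicino. Optimal estimation theory for dynamic systems with set membership uncertainty: An overview. \emph{Automatica}, 27(6), 1991.
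\bibitem{chan} T. M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. \emph{Computational Geometry}, 35, 2006.
\bibitem{aghili} F. Aghili. A unified approach for inverse and direct dynamics of constrained multibody systems based on linear projection operator: Applications to control and simulation. \emph{IEEE Trans. Robotics}, 21(5), 2005.
\end{thebibliography}
\end{document}
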